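# The Size of Minimal Kernel-Based Networks in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimized kernel-based network keeps K of the N kernels that are centered on a learning set. We determine, up to a constant factor, how small K can be when the dimension d is large. The problems considered have a fixed number of informative features, with class densities between two Gaussian-shaped bounds, and standard normal noise in all other features. Suppose that the desired error lies strictly between the least errors of polynomial classifiers of degree k and k − 1 in the informative features. Then K must be at least of order $(d/\ln(eN/K))^k$. This holds for every N, for every way of selecting, and even if each kernel has its own radial shape and weight. If K exceeds a constant, the order is attained by hyperspheric kernels with one radius and weights ±1. We also find the exact limiting total variation error with which $e^{t\sqrt d}$ freely placed translates of an indicator kernel can represent a standard normal density.

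## Introduction

The Parzen classifier places a kernel on every learning sample ([Parzen 1962], [Specht 1990]). Kraaijveld and Duin proposed to retain only K of the N kernels. They bounded the capacity of the resulting networks by $2(\log_2 K+K\log_2(eN/K))$ ([Kraaijveld 1991]). The dimension does not occur in this expression, which is roughly a factor d below the bound of [Baum 1989] for equally many free units. They also expected strong compression, mentioning a multivariate normal density as an example. Both advantages depend on how large K has to be.

The closest known lower bounds concern N. For the squared error on the sphere, a combination of $N\le d^{k-\delta}$ random units or rotation invariant kernels essentially fits no more than a polynomial of degree k − 1 ([Ghorbani 2021]; see also [Mei 2022]). The limits on pruning whole units in [Malach 2020] are inherited from bounds for the unpruned network. Such results do not apply once the N kernels together solve the problem, which is the situation in which one minimizes. Moreover, a function with a large squared error may still have the right sign. The difficulty of lower bounds for the classification error is discussed in [Kamath 2020].

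This paper determines *how many kernels must be kept when the learning set is arbitrarily large and the best possible subset is chosen.* For the problems described in the abstract, selection saves a factor of order $\ln^k(eN/K)$ on the size $d^k$, and no more.

There are three steps. We first define the problems and the networks. Next we construct small networks, and compare their size with that needed for a density. The last and longest part proves that the construction cannot be improved.

## A Class of Problems and Two Classes of Networks

A *sample* is a pair $(x,\theta)$ with $x=(u,z)\in\mathbb R^p\times\mathbb R^{d-p}$ and $\theta=\pm1$. The *informative features* u and the label have a fixed joint density $\pi_\theta(u)$, with

$$c_0e^{-C_0|u|^2}\le\pi_\pm(u)\le C_0e^{-c_0|u|^2}\tag{1}$$

for some positive constants. Normal classes and finite normal mixtures satisfy (1). The *noise features* z are standard normal and independent of $(u,\theta)$. The *learning set* consists of N independent samples $(x_i,\theta_i)$. For $1\le K\le N$ we put

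$$\Lambda=\ln(eN/K).$$

With the convention $\operatorname{sgn}0=-1$, a *Parzen network* is a classifier

$$f(x)=\operatorname{sgn}\sum_{i\in I}\theta_i\,1[\,|x-x_i|\le r\,],\qquad |I|\le K.$$

A *general network* is a classifier

$$f(x)=\operatorname{sgn}\sum_{i\in I}h_i(|x|,\langle x,x_i\rangle),\qquad |I|\le K,$$

with arbitrary real Borel functions $h_i$. The set I and the $h_i$ may depend on the learning set and on the true distribution. This covers all radial and inner product kernels, with individual widths, unbounded weights and a bias.

The *error* $\varepsilon(f)$ is the probability that $f(x)\ne\theta$. Let $\varepsilon_k$ be the infimum of the error of $\operatorname{sgn}q(u)$ over polynomials q of degree at most k.

We write γ, φ and Φ for the standard normal measure, density and distribution function, and He for the Hermite polynomials. Limits refer to $d\to\infty$, with K and N depending on d, and with p, k and $\pi_\pm$ fixed. The letters c and C denote positive constants that do not depend on d, K or N.

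## Construction of Small Kernel-Based Networks

The useful kernels are those whose informative features are unusually large. A fraction K/N of the learning set has |u| of order $\sqrt\Lambda$. Such a kernel contributes a term of degree k and size $(\Lambda/d)^{k/2}$ to the mean vote, while K votes fluctuate by $\sqrt K$. We select the kernels by sampling from a signed measure, an idea familiar from [Barron 1993].

**Theorem 1:** *Assume (1). Let $k\ge1$, $K\to\infty$ and $K(\Lambda/d)^k\to\infty$. For every $\eta>0$, with probability tending to one, some Parzen network with radius $\sqrt{2d}$ has error at most $\varepsilon_k+\eta$.*

**proof:** Choose a nonzero $q=\sum_{|\beta|\le k}q_\beta\mathrm{He}_\beta$ whose sign has error below $\varepsilon_k+\eta/3$. For a test point $X=(U,Z)$ let $\tau=|X|-\sqrt d$. Call X *regular* if $|U|\le L$, $|\tau|\le L$ and $|q(U)|\ge1/L$. Fix L so that X is regular with probability at least $1-\eta/3$.

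Describe a center $x=(u,z)$ by $a=u/|x|$, by $b=|x|-\sqrt d$, and by the direction o of z. This direction is uniform and independent of $(a,b,\theta)$. Given a and b, the kernel covers X with probability

$$m(a,b)=\Pr_o\Big(\langle o,Z\rangle\ge\frac{t-\langle a,U\rangle}{\sqrt{1-|a|^2}}\Big),\qquad t=\frac{|X|^2+|x|^2-2d}{2|x|}.$$

For regular X and bounded b we have $t=\tau+b+o(1)$. The density of $\langle o,Z\rangle$ is proportional to $(1-s^2/|Z|^2)^{(d-p-3)/2}$. It tends to φ locally uniformly, with all derivatives. So, uniformly for $|a|\le1/2$ and with all derivatives in a, the function m differs by o(1) from

$$\Phi\Big(\frac{\langle a,U\rangle-\tau-b}{\sqrt{1-|a|^2}}\Big).$$

By Mehler's formula, the derivative $\partial_a^\beta$ of this function at $a=0$ is $\mathrm{He}_\beta(U)G_{|\beta|}(\tau+b)$. Here $G_0=1-\Phi$ and $G_j=\mathrm{He}_{j-1}\varphi$.

For $j\ge1$ we have $\int b^{j-1}G_j(\tau+b)\,db=(j-1)!$ for every τ, and $G_0(-\infty)=1$. Hence there are bounded, compactly supported $\psi_0,\dots,\psi_k$ for which $\int\psi_j(b)G_j(\tau+b)\,db$ is as close to 1 as we wish on $|\tau|\le L$. Choose bounded functions $\chi_\beta$ on the unit ball of $\mathbb R^p$ that are dual to the monomials $v^\beta/\beta!$, $|\beta|\le k$. For a sequence $\alpha\to0$ put

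$$\nu(v,b)=\sum_{|\beta|\le k}q_\beta\,\alpha^{k-|\beta|}\chi_\beta(v)\psi_{|\beta|}(b).$$

For a suitable fixed choice of the $\psi_j$, Taylor's formula gives, for large d and all regular X,

$$\Big|\alpha^{-k}\iint\nu(v,b)\,m(\alpha v,b)\,dv\,db-q(U)\Big|\le\frac1{2L}.\tag{2}$$

We check that the learning set contains enough suitable centers. The joint density of $(v=a/\alpha,\,b,\,\theta)$ is

$$n(v,b,\theta)=\pi_\theta(u)\,(\alpha|x|)^p\,2|x|\,f_{d-p}(|x|^2-|u|^2),$$

where $f_{d-p}$ is the chi-square density. Stirling's formula gives $f_{d-p}(d+y)\ge cd^{-1/2}e^{-Cy^2/d}$ for $|y|\le d/2$. On the support of ν we have $|u|^2\le2d\alpha^2$. If $d\alpha^2$ is bounded away from zero, it follows that $n\ge ce^{-C_1d\alpha^2}$ there, with $C_1$ depending only on $C_0$ and p. Take

$$\alpha^2=\min\{\Lambda/(C_1d),\ \min(K,d)^{-1/(2k)}\}.$$

Then $\alpha\to0$, $d\alpha^2\ge c$ and $K\alpha^{2k}\to\infty$. Also $n\ge cK/N$ on the support of ν.

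Keep each sample independently with probability $c_1(K/N)\max(\theta\nu,0)/n$. For a small constant $c_1$ this is at most one, and the expected number kept is at most K/2. So at most K are kept, with probability tending to one.

The vote at X has mean $c_1K\iint\nu m$ and variance at most K/2. By (2) and Chebyshev's inequality, its sign at a regular X differs from that of q(U) with probability $O(1/(K\alpha^{2k}))$. Integration over X and Markov's inequality finish the proof. ❑

The minimization in [Kraaijveld 1991] proceeds by representing densities, following [Fukunaga 1989]. The next theorem shows that this task can be far more expensive than classification, even with free centers and a free kernel shape. Its second half uses the soft covering argument of information theory ([Han 1993]).

**Theorem 2:** *Let $\ln K=(t+o(1))\sqrt d$ with $t\ge0$ fixed. Consider all convex combinations of K translates of a uniform density on a set in $\mathbb R^d$. The infimum of their total variation distances to γ tends to $2\Phi(-t/\sqrt2)$. The limit is attained by hyperspheres with equal weights.*

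**proof:** Put $\lambda(x)=(|x|^2-d)/(2\sqrt d)$, so that $\varphi=(2\pi e)^{-d/2}e^{-\lambda\sqrt d}$. Under γ, the law of λ tends in total variation to the normal law with mean 0 and variance 1/2.

Let g be such a mixture and let v be the volume of the set. Define $\lambda_0$ by $v\varphi=e^{(\lambda_0-\lambda)\sqrt d}$, and fix $\eta>0$. Where $\lambda<\lambda_0-\eta$ we have $g\le1/v\le e^{-\eta\sqrt d}\varphi$. Where $\lambda>\lambda_0+t+\eta$ we have $\varphi=o(1/(Kv))$, and g vanishes outside a set of volume Kv. So $\int\min(g,\varphi)$ is at most o(1) plus the probability that λ lies in an interval of length $t+2\eta$. This gives the lower bound.

For the converse we may assume $0<\eta<t/2$. Let B be uniform in the ball with $r^2=d-t\sqrt d$. This ball has $\lambda_0=-t/2+o(1)$. Let s be normal with mean t/2 and variance 1/2, conditioned on $[\eta,t-\eta]$. Take the center $(2s\sqrt d)^{1/2}o$, with o a uniform direction, and let Y be this center plus B. Then

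$$\lambda(Y)=s+\frac{|B|^2-d}{2\sqrt d}+\sqrt{2s}\,d^{-1/4}\langle o,B\rangle .$$

As a function of s, this tends in probability to $s-t/2$ in the $C^1$ norm. Since Y is rotation invariant, its density P is within o(1) in $L^1$ of γ conditioned on $|\lambda|\le t/2-\eta$.

The mixture of K independent such kernels has mean P and pointwise variance at most $P/(Kv)$. The set where $|\lambda|\le t/2-\eta$ and $P\ge\varphi/2$ has P-probability $1-o(1)$, and on it $KvP\to\infty$ uniformly. So the expected $L^1$ distance of the mixture to P tends to zero. Let $\eta\to0$. ❑

## Limits to the Minimization of Kernel-Based Networks

We return to classification, and ask: *can a better subset, better weights or better kernels improve on Theorem 1?*

The proof that they cannot splits the vote into a polynomial and a remainder. The polynomial is almost of low degree in u. The remainder behaves like a sum of independent terms, although K may be much larger than d, and its law does not depend on u. Finally, the vote is seldom so close to zero that the approximations change its sign.

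Three known theorems are needed.

**Theorem 3** *[Esseen 1968]: Let $\zeta_i$ be independent real random variables with independent copies $\zeta_i'$. With an absolute constant C,*

$$\sup_t\Pr\Big(\Big|\sum\zeta_i-t\Big|\le1\Big)\le C\Big(\sum E\min\big(1,(\zeta_i-\zeta_i')^2\big)\Big)^{-1/2}.$$

**Theorem 4** *[Carbery 2001]: A nonzero polynomial q of degree at most ℓ, in any number of variables, satisfies $\gamma(|q|\le\kappa\|q\|_2)\le C\ell\kappa^{1/\ell}$ for all $\kappa>0$, with an absolute constant C.*

**Theorem 5** *(hypercontractivity, [Nelson 1973]): Under γ, a polynomial q of degree j satisfies $\|q\|_s\le s^{j/2}\|q\|_2$ for $s\ge2$. Two standard normal variables that are jointly normal with correlation in $[0,\kappa]$ both lie in a set T with probability at most $\gamma(T)^{2/(1+\kappa)}$.*

Fix $k\ge0$ and put $\ell=8(k+1)$. Let $y_i=x_i/|x_i|$, and let $a_i$ consist of the first p coordinates of $y_i$. The first lemma lists what selection cannot destroy. Its third part is a restricted isometry property, proved by the net argument of [Adamczak 2011] and [Guédon 2017].

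**Lemma 1:** *Assume (1), $K\to\infty$ and $K(\Lambda/d)^{k+1}\to0$, and fix $n_0$. There is a sequence $\mu\to0$, with $\mu\ge d^{-1/2}$ and $K\le\mu^{-\ell/2}$ for large d, such that with probability tending to one the following hold for all K-element sets I.*

*(a) $|a_i|\le\mu$ and $|\langle y_i,y_{i'}\rangle|\le\mu$ for $i\ne i'$.*

*(b) $\sum_{i\in I}\alpha_i^{2k+2}=o(1)$, uniformly in I, where $\alpha_i=|a_i|+\mu^2+d^{-1/2}$.*

*(c) Let $I_0\subset I$ with $|I_0|\le n_0$, and let V be the orthogonal complement of $\{y_i:i\in I_0\}$. On the unit sphere of V, let $Y_{ij}$ be the zonal harmonic of degree j and $L^2$ norm one whose pole is the direction of the projection of $y_i$. For $k<j\le\ell$ and all real $c_i$,*

$$\Big\|\sum_{i\in I\setminus I_0}c_iY_{ij}\Big\|_2^2\ge\frac12\sum c_i^2 .$$

**proof:** By (1) and Hölder's inequality, $\Pr(x_i\in B)\le C\gamma(B)^c$ for every Borel set B. Thus $\Pr(d\langle y_i,e\rangle^2>t)\le Ce^{-ct}$ for every unit vector e. A union bound gives (a) with $\mu^2=C\ln N/d$.

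Put $x=d/\Lambda$, which tends to infinity. Since $\ln N\le\Lambda+\ln K$ and $K\le x^{k+1}$, we have $\mu^2\le C(1+\ln x)/x$. So $\mu^4\le1/x$ eventually, and $K\mu^{4(k+1)}\to0$.

The terms with $d|a_i|^2\le C\Lambda$ contribute at most $K(C\Lambda/d)^{k+1}$ to $\sum_I|a_i|^{2k+2}$. For large C, all other terms of the learning set have expected total $O(Ne^{-\Lambda}d^{-k-1})=O(Kd^{-k-1})$. This proves (b).

For (c), fix j and $I_0$ and condition on the samples in $I_0$. The remaining $Y_i=Y_{ij}$ are independent unit vectors in the space of harmonics of degree j, which has dimension $D_j\ge cd^j$. For a harmonic w, the product $\langle Y_i,w\rangle$ is $D_j^{-1/2}$ times the value of w at the pole. Theorem 5, applied to the homogeneous extension of w, gives $\|w\|_s\le s^{j/2}\|w\|_2$ on the sphere. Markov's inequality and the comparison with γ yield

$$\Pr\big(|\langle Y_i,w\rangle|>(Ct/d)^{j/2}\|w\|_2\big)\le e^{-t}\qquad(t\ge1).\tag{3}$$

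Let $\Gamma(a,b)$ be the maximum of $\langle\sum c_iY_i,\sum c_i'Y_i\rangle$ over coefficient vectors of norm at most one, with disjoint supports of sizes at most a and b. Put $\Gamma=\Gamma(K,K)$. Splitting the support at random shows that $|\,\|\sum c_iY_i\|_2^2-1|\le2\Gamma$ for unit vectors with at most K nonzero entries. It suffices to prove $\Gamma\to0$.

For $1\le b\le K$ and each set of at most b indices, take a (1/8)-net of the unit ball of coefficients. This gives at most $(17eN/b)^b$ vectors $w=\sum c'_iY_i$. Let $t_b=C_2\ln(eN/b)$. For one such w, the event in (3) with $t=t_b$ occurs for more than b/16 outside indices with probability at most $(eN/b)^be^{-bt_b/16}$. For large $C_2$, the total over the net is at most $N^{-n_0-2}$. We may therefore exclude this for all b, $I_0$ and j. Separating the exceptional indices from the others gives

$$\Gamma(a,b)\le\tfrac87\Big(\Gamma(\lfloor b/16\rfloor,b)+\sqrt{a(1+2\Gamma)}\,(Ct_b/d)^{j/2}\Big).$$

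Put $b_m=\lfloor K/16^m\rfloor$. Applying the inequality once to each argument, we obtain

$$\Gamma(b_m,b_m)\le\tfrac{64}{49}\Gamma(b_{m+1},b_{m+1})+C4^{-m}\sqrt{K(1+2\Gamma)}\,\big((\Lambda+m)/d\big)^{j/2}.$$

Since $\Gamma(0,0)=0$, iteration gives $\Gamma^2\le C(1+2\Gamma)K(\Lambda/d)^j$. As $j>k$, this forces $\Gamma\to0$. ❑

In the next two lemmas the $y_i$ are any K unit vectors with $|\langle y_i,y_{i'}\rangle|\le\mu$ for $i\ne i'$, where $d^{-1/2}\le\mu\to0$ and $K\le\mu^{-\ell/2}$. Estimates are uniform in these vectors and in the functions that occur.

**Lemma 2:** *Fix a constant $C_*$, an integer $M'$, and a positive definite $M\times M$ matrix Σ with unit diagonal. Let W be a subspace of dimension at most $C_*$, on which every $y_i$ has a projection of length at most $C_*\mu$. Let $w_1,\dots,w_M\in W$ have length at most $C_*$. Let $(\omega_m)$ be a uniformly random tuple of unit vectors in $W^\perp$ with Gram matrix Σ, and put*

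$$X_m=w_m+\sqrt{d-|w_m|^2}\,\omega_m,\qquad\xi_i=(\langle X_m,y_i\rangle)_{m\le M}.$$

*Let $\tilde\xi_i$ be independent centered normal vectors with covariance Σ. Let $g_i,b_i:\mathbb R^M\to\mathbb R^{M'}$ be Borel functions. Suppose that $|g_i|\le C_*$, that $g_i(\tilde\xi_i)$ is orthogonal to all polynomials in $\tilde\xi_i$ of degree at most ℓ, and that*

$$\sum_i\big(E|g_i(\tilde\xi_i)|^2+\Pr(b_i(\tilde\xi_i)\ne0)\big)\le C_* .$$

*Then the Prokhorov distance between the laws of $\sum(g_i+b_i)(\xi_i)$ and $\sum(g_i+b_i)(\tilde\xi_i)$ tends to zero.*

**proof:** Put $R=\mu^{-1/2}$ and $B=\ln R$. Then $K\le R^\ell$ and $R^4\le d$. By *the cube* we mean the region in which all coordinates are at most B in absolute value.

*Densities.* Let $D=\dim W^\perp$ and fix n. An $n\times M$ corner of a uniformly random orthogonal $D\times D$ matrix, multiplied by $\sqrt D$, has density

$$c_D\det(I-\Xi^T\Xi/D)^{(D-n-M-1)/2}$$

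on $\Xi^T\Xi<DI$ ([Eaton 1989, ch. 7]). By dominated convergence $c_D\to(2\pi)^{-nM/2}$.

Arrange n of the $\xi_i$ as rows of a matrix ξ. Orthonormalize the $\omega_m$ and the projections of these $y_i$ on $W^\perp$. This expresses such a corner as an affine function of ξ, whose coefficients differ by $O(\mu)$ from those of $\xi\Sigma^{-1/2}$.

Let Ψ be the ratio of the density of ξ to that of $\tilde\xi$. Expanding the logarithm of the determinant, for complex entries of modulus at most R, gives

$$\ln\Psi(\xi)=o(1)+O\big(\mu(1+|\xi|)^2+(1+|\xi|)^4/d\big)=O(1).$$

So Ψ is holomorphic and bounded on that polydisc. Its Taylor coefficients of degree m are $O(R^{-m})$, and $\Psi=1+o(1)$ on the cube.

These facts persist when we condition on a bounded number of other $\xi_i$ with values in the cube. The conditional ratio is a function Ψ with some variables fixed, divided by a number $1+o(1)$. Under such conditioning, a further $\xi_i$ leaves the cube with probability $O(e^{-cB^2})$. Indeed, the known components of $\omega_m$ contribute $O(\mu B)$ to it, and the remaining component is uniform on a sphere. Note that $e^{-cB^2}$ is smaller than every power of 1/R.

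*Moments.* Fix a set S of bounded size, and values in the cube for $\xi_i$, $i\in S$. Put

$$T_S=\sum_{i\notin S}\big(g_i(\xi_i),\,1[b_i(\xi_i)\ne0]\big),$$

and define $\tilde T_S$ in the same way from the $\tilde\xi_i$. We claim that each conditional mixed moment of $T_S$ differs by o(1) from that of $\tilde T_S$.

Expand the moment into sums, over distinct indices, of products with one factor for each index. Restriction to the cube costs o(1). Call a factor *single* if it is just one coordinate of $g_i$. For any other type of factor, the Gaussian expectations of the absolute values have a bounded sum over i. Hence the terms without single factors agree up to o(1) in total, because $\Psi=1+o(1)$.

A term with $s\ge1$ single factors has mean zero in the independent model. In the true model, expand Ψ in monomials. Those of degree at most ℓ in the variable of some single factor contribute $O(e^{-cB^2})$, by orthogonality. The others have degree at least $s(\ell+1)$, and their sum is $O((B/R)^{s(\ell+1)})$ on the cube. Summation over the indices gives

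$$o(1)+O\big(K^s(B/R)^{s(\ell+1)}\big)=o(1),$$

which proves the claim.

The $\tilde T_S$ have uniformly bounded exponential moments. So every subsequence has a further subsequence that converges, with all moments, to a law determined by its moments. Consequently the bounded Lipschitz distance between $\tilde T_S$ and the conditional law of $T_S$ tends to zero, uniformly.

*Large terms.* Take the expectation of a bounded Lipschitz function of the full sum, and split it according to the set S of indices with $b_i\ne0$. Sets with $|S|>n$ contribute O(1/n) in both models.

Let $|S|\le n$. Given the $\xi_i$ with $i\in S$, what remains is a bounded Lipschitz function of $T_S$. Here the condition that the integer last coordinate vanishes is expressed by the factor $\max(0,1-|\cdot|)$. The two conditional expectations therefore differ by o(1). The densities of the conditioning variables have ratio $1+o(1)$ on the cube. Finally,

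$$\sum_S\prod_{i\in S}\Pr(b_i(\tilde\xi_i)\ne0)\le e^{C_*}.$$

So the bounded Lipschitz distance of the full sums tends to zero, and with it the Prokhorov distance. ❑

We now bring an arbitrary Borel function h on $\mathbb R$ into the form required by Lemma 2. Define

$$\Delta(h)=\min_{\deg P\le\ell}\int\min\big(1,(h-P)^2\big)\,d\gamma .$$

The minimum exists, since the integral is continuous in P, is at most one, and tends to one as $\|P\|\to\infty$. For a minimizer P write

$$h=P+g+b,\qquad g=(h-P)\,1[\,|h-P|\le1\,].\tag{4}$$

Then $\Delta(h)=\int g^2d\gamma+\gamma(b\ne0)$. The polynomial P also minimizes the squared error on the fixed set $\{|h-P|\le1\}$. Hence g is orthogonal to all polynomials of degree at most ℓ.

By the triangle inequality, $\sqrt\Delta$ is subadditive. For $0<s'<s$ we have $\Delta(h/s)\le\Delta(h/s')\le(s/s')^2\Delta(h/s)$. So $\Delta(h/s)$ is continuous in s, and by dominated convergence it tends to zero as $s\to\infty$.

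Let σ be the uniform law on the sphere of radius $\sqrt d$.

**Lemma 3:** *For every $\eta\in(0,1)$ there is an $A=A(\eta,\ell)$ with the following property. If $F(X)=\sum h_i(\langle X,y_i\rangle)$ and $\sum\Delta(h_i)=A$, then $\sigma(|F|\le1)\le\eta$ for large d.*

**proof:** Suppose that $\sigma(|F|\le1)>\eta$, and put $J=2\ell+2$. For a uniformly random orthonormal triple $o_1,o_2,o_3$, consider the circle

$$X_\vartheta=\sqrt{d/2}\,(o_1+o_2\cos\vartheta+o_3\sin\vartheta).$$

By Jensen's inequality, $|F|\le1$ holds at J independent uniform angles with probability at least $\eta^J$. We can therefore fix angles $\vartheta_j$, at mutual distances at least $\eta^J/J^2$, for which it holds with probability at least $\eta^J/2$.

Choose real $\lambda_j$ with $\max|\lambda_j|=1$, such that $\hat\lambda(m)=\sum\lambda_je^{\mathrm im\vartheta_j}$ vanishes for $|m|\le\ell$. By the Vandermonde determinant, $\hat\lambda(\ell+1)\ne0$. For $\xi\in\mathbb R^3$ put

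$$\zeta_h(\xi)=\sum_j\lambda_jh(\langle\xi,e_j\rangle),\qquad e_j=(1,\cos\vartheta_j,\sin\vartheta_j)/\sqrt2 .$$

This operation annihilates polynomials of degree at most ℓ. We claim that, for independent standard normal ξ and ξ′,

$$E\min\big(1,(\zeta_h(\xi)-\zeta_h(\xi'))^2\big)\ge c\,\Delta(h),\tag{5}$$

with c depending only on η and ℓ.

For $j\ne j'$ the products $\langle e_j,e_{j'}\rangle$ lie in $[0,\kappa]$, for a constant $\kappa<1$. If h is the normalized Hermite polynomial of degree n, then

$$E\zeta_h^2=\sum_{j,j'}\lambda_j\lambda_{j'}\langle e_j,e_{j'}\rangle^n=4^{-n}\sum_{|m|\le n}\binom{2n}{n+m}|\hat\lambda(m)|^2 .$$

This is positive for $n>\ell$, and it is at least $1-J^2\kappa^n$. The admissible $(\vartheta,\lambda)$ form a compact set, so it is at least a constant $c_1$ for all $n>\ell$. Different degrees are orthogonal. In the notation of (4), with $v=\int g^2d\gamma$ and $\beta=\gamma(b\ne0)$, we get $E\zeta_g^2\ge c_1v$.

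First let $\Delta(h)\le\Delta_0$, a small constant. There are two cases.

- *$\beta\le c_1v/(8J^3)$.* The difference $\zeta_g(\xi)-\zeta_g(\xi')$ is bounded by 2J. It equals the difference in (5) except with probability $2J\beta$. So the left side of (5) is at least $c_1v/(2J^2)-2J\beta\ge c_1v/(4J^2)$.
- *$\beta>c_1v/(8J^3)$.* Then $\Delta(h)\le C\beta$. The set $T=\{|h-P|>1/(4J)\}$ has measure at most $16J^2\Delta(h)$. Consider the event that $b\ne0$ at one specified argument with $|\lambda_j|=1$, while the other 2J − 1 arguments avoid T. By Theorem 5 its probability is at least $\beta-2J\gamma(T)^{2/(1+\kappa)}\ge\beta/2$. On this event the difference is at least 1/2 in absolute value.

Both cases give (5). If $\Delta(h)>\Delta_0$, apply this to h/s, where $s>1$ and $\Delta(h/s)=\Delta_0$. Since $\Delta(h)\le1$, (5) follows in general.

Now apply Lemma 2 with $W=0$ and $\Sigma=I_3$ to the functions $\zeta_{g_i}$ and $\zeta_{b_i}$. Together with Theorem 3 and (5) it gives

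$$\eta^J/2\le\Pr\Big(\Big|\sum_j\lambda_jF(X_{\vartheta_j})\Big|\le J\Big)\le C(J+1)(cA)^{-1/2}+o(1).$$

For large A this is a contradiction. ❑

**Theorem 6:** *Assume (1). Let $k\ge0$ and $K(\Lambda/d)^{k+1}\to0$. For every $\eta>0$, with probability tending to one, all general networks have error at least $\varepsilon_k-\eta$.*

**proof:** We may assume $K\to\infty$. Multiplying K and N by a slowly growing integer preserves the hypothesis and only adds networks.

*1. Reduction to the sphere.* For the computation of errors, but not for the learning set, approximate $\pi_\pm$ in $L^1$ by continuous densities with compact support. This changes all errors, and $\varepsilon_k$, arbitrarily little. For these fixed *test densities* it suffices to prove the bound $\varepsilon_k-O(\eta)$ for small η. Constants in O(η) will not depend on η.

The ratios $G_\pm=\pi_\pm/\varphi$ are now bounded and uniformly continuous, and $|x|/\sqrt d\to1$ in probability. Conditioning on |x|, it therefore suffices to bound

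$$\mathcal E=\int\big(G_+(u)1[F\le0]+G_-(u)1[F>0]\big)\,d\sigma$$

uniformly over all $F(X)=\sum_{i\in I}h_i(\langle X,y_i\rangle)$ with $|I|=K$.

Take A from Lemma 3. Choose $t>0$ with $\sigma(0<F\le2t)\le\eta$. By subadditivity, one of the functions $h=h_i$ and $h=h_i+(t/K)\operatorname{sgn}$ has $\Delta(Kh/t)\ge\Delta(\operatorname{sgn})/4>0$. Make this choice for every i, and subtract t from one term. The sign of F changes only where $0<F\le2t$. Since $K\to\infty$, we can now rescale F to obtain $\sum\Delta(h_i)=A$. Thus

$$\sigma(|F|\le1)\le\eta.\tag{6}$$

Fix the constants

$$L=1+\sqrt A/\eta,\qquad\kappa=(\eta/\ell)^\ell,\qquad\rho=\eta\kappa^2/(\ell L)^2 .$$

Then fix a large M and a small δ, as required in steps 4 and 5. None of these depends on the network. We work on the event of Lemma 1, with $n_0=A/\delta$.

*2. Freezing a few units.* Decompose each $h_i=P_i+g_i+b_i$ as in (4). Let $I_0$ consist of the at most $n_0$ indices with $\gamma(b_i\ne0)>\delta$. Let $W_0$ be the span of their $y_i$, and let $V=W_0^\perp$.

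Project the p informative axes on V and orthonormalize them. By (a) they move by $O(\mu)$. At a cost o(1) in $\mathcal E$, we let u denote the coordinates along the new axes. For $i\notin I_0$, the projection of $y_i$ on $W_0$ has length $O(\mu)$, and its projection on the new axes has length $O(|a_i|+\mu^2)$.

Let W be spanned by $W_0$ and the new axes, and write

$$X=w+u+\sqrt{d-|w|^2-|u|^2}\,\omega,\qquad w\in W_0,\quad\omega\in W^\perp,\quad|\omega|=1.$$

Outside a set of probability η we have $|w|^2\le n_0/\eta$. Fix such a w, and let $\sigma_w$ and $\mathcal E_w$ be the conditional versions of σ and $\mathcal E$.

The conditional density of u tends to φ, uniformly on compact sets. So, up to o(1), $\mathcal E_w$ is the error under the *test law*: $(u,\theta)$ has the test densities, and ω is independent and uniform. Under this law $(u,\omega)$ has a bounded density with respect to $\sigma_w$. Put $\eta_w=\eta+\sigma_w(|F|\le1)$. By (6) it suffices to prove

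$$\mathcal E_w\ge\varepsilon_k-O(\eta_w).\tag{7}$$

The units in $I_0$ are now constant. Hence $F=P+H$, where P is a polynomial of degree at most ℓ and

$$H=\sum_{i\in I\setminus I_0}(g_i+b_i)(\langle X,y_i\rangle).$$

Let S be the standard deviation of P under $\sigma_w$.

*3. The polynomial part.* We need three properties under the test law.

(i) If $S>0$, then $\sup_t\Pr(|P-t|\le3\kappa S)=O(\eta)$.

(ii) If $(\omega,\omega')$ is a uniform pair with inner product $1-\rho$, then $E(P(u,\omega)-P(u,\omega'))^2=O(\ell^2\rho S^2)$.

(iii) There is a function $Q(u,\omega)$, polynomial of degree at most k in u, with $E(P-Q)^2\le o(1)S^2$.

For (i), extend P harmonically to V. Replace the radius of the sphere by an independent random radius that makes the point normal with the same mean square length. The harmonic component of degree j is multiplied by the j-th power of the ratio of the radii. This changes P by o(S) in $L^2$. Theorem 4 now gives (i).

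For (ii), fix u and expand in spherical harmonics of ω. The correlation at degree j is the value at $1-\rho$ of a Gegenbauer polynomial that is bounded by one on [−1, 1] and equals one at 1. By Markov's inequality for the derivative of a polynomial, this value is at least $1-j^2\rho$.

For (iii), write the harmonic components of P of degree $j>k$ as $\sum_ic_{ij}Y_{ij}$. By (c), $\sum_{i,j}c_{ij}^2\le2S^2$. Each $Y_{ij}$ is a polynomial in

$$\langle u,y_i\rangle+\sqrt{d-|w|^2-|u|^2}\,\langle\omega,y_i\rangle .$$

Its coefficients are bounded, since they tend to those of a normalized Hermite polynomial. For bounded u, the derivatives of order $n\ge1$ of this argument with respect to u are $O(\alpha_i^n(1+\sqrt d\,|\langle\omega,y_i\rangle|))$. So replacing $Y_{ij}$ by its Taylor polynomial of degree k in u makes an $L^2$ error $O(\alpha_i^{k+1})$. By Cauchy–Schwarz and (b), the total error is

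$$O\Big(\sum_{i,j}|c_{ij}|\alpha_i^{k+1}\Big)=O\Big(S\Big(\sum_i\alpha_i^{2k+2}\Big)^{1/2}\Big)=o(1)S.$$

It remains to treat the components of degree at most k. Let z be the part of X in $W^\perp$. Using $|z|^2=d-|w|^2-|u|^2$, write their sum as $\sum_{n\le k}R_n(u,z)$. Here $R_n$ is harmonic and homogeneous of degree n in z, and has degree at most k in u. The $R_n$ with $n\ge1$ are orthogonal to each other and to all functions of u, so their norms under $\sigma_w$ are at most S. Replacing z by $\sqrt d\,\omega$ leaves $R_0$ unchanged and multiplies the others by $1+o(1)$. This proves (iii).

*4. A margin.* Let $\omega_1,\dots,\omega_M$ be a uniformly random tuple of unit vectors in $W^\perp$ with all inner products $1-\rho$. For $u_1,\dots,u_M$ in the support of the test densities, let $X_m$ be the point with coordinates $(u_m,\omega_m)$. Lemma 2 shows that $(H(X_m))_m$ is within Prokhorov distance o(1) of the vector

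$$\tilde H_m=\sum_{i\in I\setminus I_0}g_i(\tilde\xi_{im})+\tilde B_m,\qquad\tilde B_m=\sum_{i\in I\setminus I_0}b_i(\tilde\xi_{im}).$$

The law of $\tilde H$ does not depend on the $u_m$.

Put $\tau=1$ if $\kappa S<L$, and $\tau=\kappa S$ otherwise. Then $\tau\ge1$ and $\tau\ge\kappa S/L$. We claim that under the test law

$$\Pr(|F|\le\tau)=O(\eta_w).\tag{8}$$

Only the case $\kappa S\ge L$ needs proof. Let ν be the law of $\tilde B_1$. By Theorem 5, $b_i(\tilde\xi_{i1})$ and $b_i(\tilde\xi_{i2})$ are both nonzero with probability at most $\gamma(b_i\ne0)\delta^{\rho/2}$. The same bound holds for independent copies. The two joint laws have equal marginals, so their total variation distance is at most a constant times this bound. Summing over i, the pair $(\tilde B_1,\tilde B_2)$ is within $CA\delta^{\rho/2}$ of $\nu\otimes\nu$.

The fraction of the $\tilde B_m$ in a given half-line thus has variance at most $1/M+CA\delta^{\rho/2}$. We take this to be at most $\eta^4$. Apply Chebyshev's inequality to the open and closed half-lines at $O(1/\eta)$ quantiles of ν. With probability $1-O(\eta)$, every interval contains a fraction of the $\tilde B_m$ that exceeds its ν-measure by at most O(η).

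Also $E(\tilde H_m-\tilde B_m)^2\le A$. So with probability at least $1-\eta$, all but a fraction η of these differences are at most $L-1$ in absolute value.

Now let all $u_m$ equal one point drawn from the test law. By Lemma 2 and $L\le\kappa S$, with probability $1-O(\eta)$ we have, for all t,

$$\tfrac1M\#\{m:|H(X_m)-t|\le2\kappa S\}\le\nu[t-3\kappa S,\,t+3\kappa S]+O(\eta).$$

By (ii), the expected fraction of m with $|P(X_m)-P(X_1)|>\kappa S$ is O(η). Taking $t=-P(X_1)$ gives

$$\Pr(|F|\le\kappa S)\le\int\Pr(|P+s|\le3\kappa S)\,d\nu(s)+O(\eta).$$

By (i), this proves (8).

*5. Comparison with polynomial classifiers.* Finally, draw the $(u_m,\theta_m)$ from the test densities, independently of each other and of the $\omega_m$. By (ii), (iii) and (8), for each m, outside an event of probability $O(\eta_w)$,

$$|F(X_m)|>\tau\quad\text{and}\quad|P(X_m)-Q(u_m,\omega_1)|\le\tau/2 .$$

A correct classification of $X_m$ then implies $\theta_m\big(Q(u_m,\omega_1)+H(X_m)\big)>1/2$. For $h\in\mathbb R^M$ define

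$$T_s(h)=\max_{\deg q\le k}\tfrac1M\#\{m:\theta_m(q(u_m)+h_m)>s\}.$$

Applying Lemma 2 conditionally on the $(u_m,\theta_m)$, we find

$$1-\mathcal E_w\le E\,T_{1/2}\big((H(X_m))_m\big)+O(\eta_w)\le E\,T_0(\tilde H)+O(\eta_w),$$

where $\tilde H$ is independent of the $(u_m,\theta_m)$.

Fix $\tilde H=h$. Each $q+h_m$ is a polynomial of degree at most k, so each event counted in $T_0$ has probability at most $1-\varepsilon_k$. As q varies, the sets $\{(m,u,\theta):\theta(q(u)+h_m)>0\}$ form a class of capacity at most $\binom{p+k}{k}+1$. The symmetrization argument of [Vapnik 1982], which needs only independence of the M points, gives

$$E\,T_0(h)\le1-\varepsilon_k+C\sqrt{\ln M/M}.$$

Here C depends only on p and k. For large M this proves (7), and the theorem. ❑

Theorems 1 and 6 together determine the size of the minimal network.

**Corollary 1:** *Assume (1). Let $k\ge1$, $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$ and $0<\delta<1$. There are $c,C,d_0>0$ such that the following hold with probability at least $1-\delta$, for all $d\ge d_0$ and $1\le K\le N$.*

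- *If $K\le c\,(d/\ln(eN/K))^k$, every general network has error greater than ε.*
- *If $K\ge C\max\{1,(d/\ln(eN/K))^k\}$, some Parzen network has error less than ε.*

**proof:** If no constants served for the first statement, there would be a sequence of counterexamples with $d\to\infty$ and $K(\Lambda/d)^k\to0$. This contradicts Theorem 6 for degree k − 1. In the same way, the second statement follows from Theorem 1. ❑

## Discussion

Under the assumptions of Corollary 1, no subset reaches the error ε until N is of order $d^k$, because $K\Lambda^k\le CN$. Larger learning sets allow the following sizes.

| Learning set N | Order of the minimal K |
|---|---|
| $Cd^k$, C a large constant | $d^k$ |
| $d^a$, $a>k$ | $(d/\ln d)^k$ |
| $\exp(d^a)$, $0<a<1$ | $d^{k(1-a)}$ |
| $e^{d}$ | 1 |

For errors slightly above the Bayes error, two normal classes with different means and equal covariances have k = 1. Two equally likely centered normal classes that differ only in the variance of one feature have k = 2. If every $\varepsilon_k$ exceeds the Bayes error and $\ln N\le d^a$ with $a<1$, then networks of a fixed polynomial size stay bounded away from the Bayes error.

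The comparison with Baum and Haussler in [Kraaijveld 1991] is made at an equal number of units. We can now make it at equal error. In the setting of Corollary 1, the capacity bound for a network that reaches ε is at least of order $K\Lambda\ge cd(d/\Lambda)^{k-1}$. A threshold network with free weights can ignore the noise features. It needs a number of units that does not depend on d, so the bound of [Baum 1989] for it is O(d). Hence, for $\ln N=o(d)$, the gain of a factor d disappears when k = 1 and turns into an unbounded loss when $k\ge2$. Theorem 2 shows that the expectation about normal densities also fails in high dimensions, for indicator kernels and in total variation.

The hierarchy of polynomial degrees is that of [Ghorbani 2021]. Their results cover general regression targets, whereas ours require a fixed number of informative features. In return, Theorem 6 bounds the number of units that are *kept*, however many are available, and it does so for the classification error. It applies to the number of support vectors of any classifier with a radial kernel. It also applies to the number of selected prototypes of a nearest neighbor rule, which is a limit of networks with narrow Gaussian kernels. Two devices in its proof have analogues elsewhere. Annihilating polynomials along a curve is used in low-degree testing ([Rubinfeld 1996]), and conditioning on a few dominant terms is used for threshold functions ([Servedio 2007]).

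We have not determined the constants in Corollary 1, or the error when $K(\Lambda/d)^k$ tends to a positive limit. The proofs use the normality of the noise features. They do not cover kernels whose metric is learned or whose centers may leave the learning set.

## Literature

- [Adamczak 2011] Adamczak, R., Litvak, A.E., Pajor, A., and Tomczak-Jaegermann, N., "Restricted Isometry Property of Matrices with Independent Columns and Neighborly Polytopes by Random Sampling", Constructive Approximation, Vol. 34, 2011.
- [Barron 1993] Barron, A.R., "Universal Approximation Bounds for Superpositions of a Sigmoidal Function", IEEE Trans. Information Theory, Vol. 39, 1993.
- [Baum 1989] Baum, E.B., and Haussler, D., "What Size Net Gives Valid Generalization?", Neural Computation, Vol. 1, 1989.
- [Carbery 2001] Carbery, A., and Wright, J., "Distributional and L^q Norm Inequalities for Polynomials over Convex Bodies in R^n", Mathematical Research Letters, Vol. 8, 2001.
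- [Eaton 1989] Eaton, M.L., "Group Invariance Applications in Statistics", Institute of Mathematical Statistics, 1989.
- [Esseen 1968] Esseen, C.G., "On the Concentration Function of a Sum of Independent Random Variables", Z. Wahrscheinlichkeitstheorie verw. Geb., Vol. 9, 1968.
- [Fukunaga 1989] Fukunaga, K., and Hayes, R.R., "The Reduced Parzen Classifier", IEEE Trans. PAMI, Vol. 11, 1989.
- [Ghorbani 2021] Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A., "Linearized Two-Layers Neural Networks in High Dimension", Annals of Statistics, Vol. 49, 2021.
- [Guédon 2017] Guédon, O., Litvak, A.E., Pajor, A., and Tomczak-Jaegermann, N., "On the Interval of Fluctuation of the Singular Values of Random Matrices", J. European Math. Soc., Vol. 19, 2017.
- [Han 1993] Han, T.S., and Verdú, S., "Approximation Theory of Output Statistics", IEEE Trans. Information Theory, Vol. 39, 1993.
- [Kamath 2020] Kamath, P., Montasser, O., and Srebro, N., "Approximate is Good Enough: Probabilistic Variants of Dimensional and Margin Complexity", Proc. COLT, 2020.
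- [Kraaijveld 1991] Kraaijveld, M.A., and Duin, R.P.W., "Generalization Capabilities of Minimal Kernel-Based Networks", Proc. IJCNN, 1991.
- [Malach 2020] Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O., "Proving the Lottery Ticket Hypothesis: Pruning is All You Need", Proc. ICML, 2020.
- [Mei 2022] Mei, S., Misiakiewicz, T., and Montanari, A., "Generalization Error of Random Feature and Kernel Methods: Hypercontractivity and Kernel Matrix Concentration", Applied and Computational Harmonic Analysis, Vol. 59, 2022.
- [Nelson 1973] Nelson, E., "The Free Markoff Field", J. Functional Analysis, Vol. 12, 1973.
- [Parzen 1962] Parzen, E., "On Estimation of a Probability Density Function and Mode", Ann. Math. Statist., Vol. 33, 1962.
- [Rubinfeld 1996] Rubinfeld, R., and Sudan, M., "Robust Characterizations of Polynomials with Applications to Program Testing", SIAM J. Computing, Vol. 25, 1996.
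- [Servedio 2007] Servedio, R.A., "Every Linear Threshold Function has a Low-Weight Approximator", Computational Complexity, Vol. 16, 2007.
- [Specht 1990] Specht, D.F., "Probabilistic Neural Networks", Neural Networks, Vol. 3, 1990.
- [Vapnik 1982] Vapnik, V.N., "Estimation of Dependences Based on Empirical Data", Springer, 1982.
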